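# SHARP CONSTANTS IN THE STRONG LAW OF LARGE NUMBERS WITHOUT MEASURABILITY

Claude

*Autonomous unpublished manuscript*

The empirical discrepancy of an order bounded class of integrable functions need not be measurable and need not converge. We show that if its lower limit is at most $\varepsilon$ almost surely, then its upper limit is at most $(1+\sqrt2)\varepsilon$ almost surely. This constant is best possible, while for classes of measurable sets the best constant is $2$. For averages of arbitrary maps into a given Banach space, with norm dominated by an integrable function, the best constant is a geometric parameter of the unit ball. It equals $\sqrt2$ for $\ell_2$, $1+\sqrt2$ for $c_0$ and $3$ for $C[0,1]$. In separable spaces the same parameter governs selections from i.i.d. integrably bounded random closed sets. For dominated scalarly measurable maps on $[0,1]$, centered at their weak integral, the best constant valid in all Banach spaces is not decided by ZFC.

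*AMS subject classifications.* Primary 60F15, 60B12, 28A20; secondary 46B20, 60D05, 03E35.

*Key words and phrases.* Empirical discrepancy, outer probability, hidden sets, Pettis integral, random sets.

## 1. Notation and statement of results

Throughout, $(\Omega,\Sigma,P)$ is a complete probability space, $P^n$ and $P^\infty$ are its completed powers, and $[0,1]$ carries Lebesgue measure. A star marks an outer probability or a least measurable majorant; see [11], Section 1.2, for their elementary properties. "Almost surely" (a.s.) means outside a null set. We write $\mathscr L^1$ for the integrable functions and $E$ for the integral. Classes of functions are nonempty, and Banach spaces are real and nonzero.

A class $Z$ of real functions on $\Omega$, measurable or not, is *order bounded* if some $u\in\mathscr L^1$ satisfies $|f|\le u$ everywhere for all $f\in Z$. A *block* is a finite sequence $s=(s_1,\dots,s_n)$ in $\Omega$, of length $|s|=n\ge1$. We put
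$$Q_sf=\frac1n\sum_{i\le n}f(s_i),\qquad G(s)=\sup_{f\in Z}Q_sf .$$
The first $n$ terms of a finite or infinite sequence $s$ form the block $s|n$. For $s\in\Omega^\infty$ let $G_n(s)=G(s|n)$. When $Z\subset\mathscr L^1$, the discrepancy is
$$D_n(s)=\sup_{f\in Z}|Q_{s|n}f-Ef| .$$
It is the function $G_n$ of the class $\{\pm(f-Ef);\ f\in Z\}$.

Laws of large numbers without measurability were studied by Hoffmann-Jørgensen [5] and by Talagrand [10], who determined the upper limit of $G_n$. Let $V(Z)$ consist of the measurable $v$ such that, for every $n$,
$$P^{n*}\{s\in\Omega^n;\ \exists f\in Z,\ \forall i\le n,\ f(s_i)>v(s_i)\}=1,$$
and let $d(Z)=\sup\{Ev;\ v\in V(Z)\}$.

**THEOREM A** ([10], Theorem 19). *If $Z$ is an order bounded class of functions, measurable or not, then $G_n^*\to d(Z)$ a.s. and $(\limsup G_n)^*=d(Z)$.*

Thus $\limsup G_n\le c$ a.s. exactly when $d(Z)\le c$. If the $G_n$ are measurable, they converge. In general the lower limit is harder to control.

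Talagrand proved that, for an order bounded class of centered integrable functions, $d(Z)>0$ implies $(\liminf G_n)^*>0$ ([10], Theorem 20). Consequently, an order bounded class with $\liminf D_n=0$ a.s. is a Glivenko–Cantelli class. The lower bound produced by his proof is at most $d(Z)^2/(128\,Eu)$, so it is quadratic and depends on the envelope. He also found a class of sets for which $(\liminf G_n)^*$ is only half of $d(Z)$ ([10], Example 21). To our knowledge the gap between these two facts has remained since. We close it here.

**DEFINITION 1.** A sequence $(T_n)$ of nonnegative functions on $\Omega^\infty$ *admits the constant $K$* if, for every $\varepsilon\ge0$,
$$\liminf T_n\le\varepsilon\ \text{ a.s.}\quad\Longrightarrow\quad\limsup T_n\le K\varepsilon\ \text{ a.s.}$$

Our main result shows that Talagrand's example is extremal among classes of sets, but not among classes of functions.

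**THEOREM 2.** (a) *For every order bounded $Z\subset\mathscr L^1$, the sequence $(D_n)$ admits the constant $1+\sqrt2$.*

(b) *For every class of measurable sets, $(D_n)$ admits the constant $2$.*

(c) *Neither constant can be lowered, even for uniformly bounded classes on $[0,1]$.*

In the one-sided problem, the quadratic behavior and the envelope cannot be avoided.

**THEOREM 3.** *Let $Z\subset\mathscr L^1$ be order bounded, with $d=d(Z)>0$. Suppose that $Ef=0$ and $f\ge-w$ for all $f\in Z$, where $w\in\mathscr L^1$ and $Ew=b$. If $\liminf G_n\le\ell$ a.s., then*
$$\ell\ge\frac{d^2}{2d+b}.$$
*For every $d>0$ and $b\ge0$, equality occurs for some class on $[0,1]$.*

Now let $X$ be a Banach space. A map $\phi:\Omega\to X$ is *dominated* if $\|\phi\|\le u$ for some $u\in\mathscr L^1$. No measurability is required. Put $S_n(s)=\sum_{i\le n}\phi(s_i)$. For $X=\mathbb R$, the results of Pruss [8] show that $(|S_n|/n)$ admits the constant $1$. In general the answer depends on the shape of the unit ball.

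**DEFINITION 4.** Let $\kappa(X)$ be the supremum of the numbers $R$ for which there is an infinite sequence $(y_j)$ in $X$ such that $\|y_j\|\ge R$ for all $j$ and every segment $[y_i,y_j]$, $i\ne j$, meets the closed unit ball.

In the language of Banakh and Hetman [2], the ball *hides* such a sequence. They used hidden sets to characterize approximately polyhedral convex sets.

**THEOREM 5.** *For every dominated map $\phi:\Omega\to X$, the sequence $(\|S_n\|/n)$ admits the constant $\kappa(X)$. No smaller constant works for all bounded maps from $[0,1]$ to $X$.*

**PROPOSITION 6.** *We always have $1\le\kappa(X)\le3$, and $\kappa(X)=1$ in finite dimension. Moreover*
$$\kappa(\ell_p)=2^{1-1/p}\quad(1\le p<\infty),\qquad\kappa(c_0)=1+\sqrt2,\qquad\kappa(C[0,1])=\kappa(\ell_\infty)=3 .$$

In particular, if $\phi$ is dominated, $x\in X$ and $\liminf\|S_n/n-x\|=0$ a.s., then $S_n/n\to x$ a.s. The corresponding statement in [10], Theorem 22(VIII), presupposes that $\phi$ is *scalarly measurable*, that is, that each $x^*\circ\phi$ is measurable.

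A dominated scalarly measurable map has a weak integral $m\in X^{**}$, given by $m(x^*)=E(x^*\circ\phi)$. If $\phi$ is Pettis integrable, then $m\in X$. Let $\mathfrak c$ be the cardinal of the continuum. Let $\mathrm{non}$ be the least cardinal of a non-null set of reals, and $\mathrm{cov}$ the least number of null sets that cover the line.

**THEOREM 7.** (a) *If $\phi$ is dominated and Pettis integrable, then $(\|S_n/n-m\|)$ admits the constant $2$. No smaller constant works for all such maps on $[0,1]$ and all $X$.*

(b) *Let $K_0$ be the least constant admitted by $(\|S_n/n-m\|)$ for all Banach spaces $X$ and all dominated scalarly measurable $\phi:[0,1]\to X$. If $\mathrm{non}=\mathfrak c$, then $K_0=1+\sqrt2$. If $\mathrm{non}<\mathrm{cov}=\mathfrak c$, then $K_0=2$.*

The first hypothesis in (b) follows from the continuum hypothesis. The second holds in the random real model [3]. So ZFC, if consistent, does not decide the value of $K_0$. None of the other theorems needs an extra axiom.

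The number $\kappa(X)$ also answers a question in which everything is measurable. For $A\subset X$ write $\|A\|=\sup_{x\in A}\|x\|$. In finite dimension, Minkowski averages of i.i.d. integrably bounded random compact sets converge [1]. In infinite dimension, the selection that makes the $n$th sum large may have to change with $n$. The next result gives the exact cost of using one selection for all $n$.

**THEOREM 8.** *Let $X$ be separable, and let $\Phi_1,\Phi_2,\dots$ be i.i.d. random nonempty closed subsets of $X$ with $E\|\Phi_1\|<\infty$. Let $d$ be the a.s. limit of $\|\Phi_1+\dots+\Phi_n\|/n$. For each $c<d/\kappa(X)$, almost surely there are points $x_i\in\Phi_i$ with*
$$\liminf\|x_1+\dots+x_n\|/n>c .$$
*This fails for some $(\Phi_i)$ if $\kappa(X)$ is replaced by a smaller positive number.*

We end this section with the sources of the method and a guide to the proofs. From [10] we take Theorem A, the construction of a sample block by block (Lemma 9), and the localization used for Theorem 2(b). The new tool is Theorem 10. It says that if the lower limit is small, then there are nearly extremal blocks no two of which can be made large by the same function. The constants then come from elementary convexity. Our examples use Sierpiński's device of a well-ordering with null initial segments. Example 16 builds on a non-Pettis-integrable map of the kind found by Phillips [7].

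The reader may begin with Example 13, which shows where $1+\sqrt2$ comes from. The proof of Theorem 2(b) needs a separate idea and is not used later.

## 2. A structure theorem for sets of functions

The first lemma isolates Step 4 of the proof of Theorem 20 in [10].

**LEMMA 9.** *Let $(Y_p,\mu_p)$, $p\ge1$, be probability spaces, and let $\delta_p\ge0$ with $\sum\delta_p<1$. Let $T$ be a set of finite sequences $(y_1,\dots,y_p)$, $y_i\in Y_i$, containing the empty sequence. Suppose that for each member of $T$ of length $p-1$, the points $y_p$ that extend it to a member of $T$ have outer probability at least $1-\delta_p$. Then the infinite sequences whose initial parts all lie in $T$ do not form a null set.*

**PROOF.** Put $r_p=\sum_{q>p}\delta_q$. Cover a given null set by countably many measurable cylinders of total probability less than $1-r_0$, and let $F$ be the complement of their union. Let $\pi(y_1,\dots,y_p)$ be the probability of the section of $F$ at $(y_1,\dots,y_p)$. Then $\pi(\varnothing)>r_0$.

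Suppose that $(y_1,\dots,y_{p-1})\in T$ and $\pi(y_1,\dots,y_{p-1})>r_{p-1}$. By Fubini's theorem, the set of $y_p$ with $\pi(y_1,\dots,y_p)>r_p$ has probability greater than $\delta_p$. It therefore contains a point that extends the sequence within $T$.

The infinite sequence so constructed has all its sections of $F$ nonempty. Hence it lies in none of the cylinders. □

For two blocks $s,t$, put
$$L(s,t)=\sup_{f\in Z}\min(Q_sf,Q_tf).$$
If $\mathscr U$ is an ultrafilter, "for $\mathscr U$-most $s$" means for all $s$ in some member of $\mathscr U$.

**THEOREM 10.** *Let $Z$ be an order bounded class of functions, measurable or not, and let $d=d(Z)$. Suppose that $\liminf G_n\le\ell$ a.s., and let $c>\ell$. Then there is an ultrafilter $\mathscr U$ on the set of blocks such that:*

(a) *along $\mathscr U$ we have $|s|\to\infty$, $G(s)\to d$, and $Q_sg\to Eg$ for every $g\in\mathscr L^1$;*

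(b) *for $\mathscr U$-most $s$, we have $L(s,t)\le c$ for $\mathscr U$-most $t$.*

**PROOF.** *Step* 1. Call a family $\mathscr N$ of blocks *thin* if, for some $\eta>0$,
$$\lim_nP^{n*}\{s\in\mathscr N\cap\Omega^n;\ G(s)>d-\eta\}=0 .$$
Subfamilies and finite unions of thin families are thin. By Theorem A, the family of all blocks is not thin. By Theorem A and the ordinary law of large numbers, the families
$$\{|s|\le k\},\qquad\{|G(s)-d|>\eta\},\qquad\{|Q_sg-Eg|>\eta\}$$
are thin for all $k$, $\eta>0$ and $g\in\mathscr L^1$.

Call $s$ *isolated* if $\{t;\ L(s,t)>c\}$ is thin. It suffices to show that the family $\mathscr I$ of isolated blocks is not thin. Indeed, some ultrafilter then contains $\mathscr I$ and the complement of every thin family, and it satisfies (a) and (b).

So suppose that $\mathscr I$ is thin. Fix $\eta>0$ such that $\mathscr I'=\mathscr I\cap\{G>d-\eta\}$ satisfies
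$$\rho_n:=P^{n*}(\mathscr I'\cap\Omega^n)\to0 .$$
Let $u$ be an envelope of $Z$ and $a=Eu+1$. Fix $0<\varepsilon<1$ with $c-3\varepsilon>\ell$, and $M\ge1$ with
$$M\eta>a+|c|+2. \tag{1}$$
Call $s$ *good* if $G(s)>d-\eta$, $Q_su\le a$ and $s\notin\mathscr I$. The outer probability of the good blocks of length $n$ tends to $1$.

*Step* 2. Let $s$ be good, and consider
$$W_s=\{Mf+g;\ f,g\in Z,\ Q_sg>c\}.$$
Since $s$ is not isolated, for each $\eta'>0$ the outer probability of
$$\{t\in\Omega^n;\ G(t)>d-\eta',\ L(s,t)>c\}$$
does not tend to $0$. In particular $W_s$ is nonempty. For $t$ in this set, some member of $W_s$ has average greater than $M(d-\eta')+c$ on $t$. Theorem A, applied to $W_s$, now gives $d(W_s)\ge Md+c$.

Choose $v_s\in V(W_s)$ with
$$Ev_s>Md+c-\varepsilon .$$
Put $U=(M+1)u+1$. Then $v_s<U$ a.e., and every member of $W_s$ exceeds $-U$. After truncation we may therefore assume that $|v_s|\le U$.

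*Step* 3. Say that a block $t$ with $|t|\ge k$ is *$(s,k)$-regular* if, whenever $k\le j\le|t|$,
$$G(t|j)\le d+\varepsilon/M,\qquad Q_{t|j}u\le a,\qquad Q_{t|j}v_s\ge Ev_s-\varepsilon. \tag{2}$$
There are numbers $\gamma_k\to0$, independent of $s$ and of the length of $t$, such that the irregular blocks have outer probability at most $\gamma_k$. For the first two conditions this follows from Theorem A and the strong law. For the third, Doob's inequality for reversed martingales bounds the probability of failure by
$$\varepsilon^{-1}E|Q_{t|k}v_s-Ev_s|\le\varepsilon^{-1}\big(rk^{-1/2}+2E(U1_{\{U>r\}})\big),$$
and we take $r=k^{1/4}$.

Choose integers $m_0<m_1<\cdots$ such that the good blocks of length $m_1$ have outer probability at least $1/2$, and
$$\frac{m_0+\dots+m_{p-1}}{m_p}\to0,\qquad\sum_{p\ge1}\big(\gamma_{m_{p-1}}+\rho_{m_{p+1}}\big)<\frac12 .$$

Let $s$ be a good block of length $m_p$. A *successor* of $s$ is an $(s,m_{p-1})$-regular block $t\notin\mathscr I'$ of length $m_{p+1}$ for which there are $f,g\in Z$ with
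$$Q_sg>c,\qquad Mf(t_i)+g(t_i)>v_s(t_i)\quad\text{for all }i. \tag{3}$$
As $v_s\in V(W_s)$, the successors have outer probability at least $1-\gamma_{m_{p-1}}-\rho_{m_{p+1}}$.

For a successor $t$ and $m_{p-1}\le j\le m_{p+1}$, (2) and (3) give
$$MQ_{t|j}f+Q_{t|j}g>Md+c-2\varepsilon .$$
We use this inequality twice. Since $MQ_{t|j}f\le Md+\varepsilon$, it yields
$$Q_{t|j}g>c-3\varepsilon\qquad(m_{p-1}\le j\le m_{p+1}). \tag{4}$$
Since $Q_tg\le a$, it also yields $Q_tf>d-\eta$, by (1). As $t\notin\mathscr I'$, the block $t$ is again good.

*Step* 4. Consider the concatenations $\omega=s^1s^2\cdots\in\Omega^\infty$, where $s^1$ is good of length $m_1$ and each $s^{p+1}$ is a successor of $s^p$. By Lemma 9 they do not form a null set.

Fix such an $\omega$. Put $N_p=m_1+\dots+m_p$, and let $n=N_p+j$ with $p\ge2$ and $0\le j<m_{p+1}$. Take the function $g$ that (3) attaches to the pair $(s^p,s^{p+1})$. Its sum over the first $p-1$ blocks is at least $-aN_{p-1}$, and its sum over $s^p$ exceeds $cm_p$. Its sum over the first $j$ terms of $s^{p+1}$ is at least $(c-3\varepsilon)j$ if $j\ge m_{p-1}$, by (4), and at least $-am_{p-1}$ otherwise, by (2). Hence
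$$G_n(\omega)\ge c-3\varepsilon-O(N_{p-1}/m_p),$$
uniformly in $j$. Thus $\liminf G_n>\ell$ on a set that is not null, a contradiction. □

Let $\bar Z$ be the closed convex hull of $Z$ for pointwise convergence. It is compact, and it has the same envelope and the same function $G$ as $Z$.

**COROLLARY 11.** *Under the hypotheses of Theorem 10, assume that $d>0$. There is a positive linear functional $\lambda$, defined on all functions dominated by a member of $\mathscr L^1$ and extending $E$, such that:*

(a) *$\lambda\le c$ on $\bar Z$;*

(b) *if $a,b\ge0$, $\lambda\ge-a$ on $Z$ and $\lambda\ge-b$ on $\bar Z$, then*
$$c\ge\frac{d^2-ab}{2d+a+b}. \tag{5}$$

**PROOF.** Apply Theorem 10 to $\bar Z$, and put $\lambda(f)=\lim_{\mathscr U}Q_sf$. For $f\in\bar Z$ we have $\min(Q_sf,Q_tf)\le L(s,t)$. Taking the limit along $\mathscr U$ first in $t$ and then in $s$ gives (a).

For each block $s$ choose $f_s\in Z$ with $Q_sf_s>G(s)-1/|s|$. Let $h\in\bar Z$ be the pointwise limit of $f_s$ along $\mathscr U$. For $0\le\theta\le1$, the function $\theta f_s+(1-\theta)f_t$ lies in $\bar Z$, so
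$$L(s,t)\ge\min\big(\theta Q_sf_s+(1-\theta)Q_sf_t,\ \theta Q_tf_s+(1-\theta)Q_tf_t\big).$$
In the limit in $t$ we have $Q_sf_t\to Q_sh$, $Q_tf_s\to\lambda(f_s)\ge-a$ and $Q_tf_t\to d$. In the subsequent limit in $s$ we have $Q_sh\to\lambda(h)\ge-b$ and $Q_sf_s\to d$. Therefore
$$c\ge\min\big(\theta d-(1-\theta)b,\ (1-\theta)d-\theta a\big).$$
The choice $\theta=(d+b)/(2d+a+b)$ gives (5). □

## 3. Sharp constants for the discrepancy

**PROOF OF THEOREM 2(a).** Replace $Z$ by $\{\pm(f-Ef);\ f\in Z\}$, so that $D_n=G_n$. Suppose that $\liminf D_n\le\varepsilon$ a.s. and $d=d(Z)>0$, and let $c>\varepsilon$.

In Corollary 11 we have $\lambda=0$ on $Z$, because $\lambda$ extends $E$. Since $\bar Z$ is symmetric, part (a) gives $\lambda\ge-c$ on $\bar Z$. So (5) holds with $a=0$ and $b=c$. This reads $d^2\le2dc+c^2$, that is, $d\le(1+\sqrt2)c$. Let $c$ decrease to $\varepsilon$ and use Theorem A. □

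**PROOF OF THE INEQUALITY IN THEOREM 3.** Again $\lambda=0$ on $Z$. Every member of $\bar Z$ is at least $-w$, so $\lambda\ge-b$ on $\bar Z$. Apply (5) with $a=0$, and let $c$ decrease to $\ell$. □

The examples rest on a disjoint family of finite sets, as in [10], Example 23. Here the family must also carry a suitable order.

**LEMMA 12.** *There is a well-ordered family $(B_\xi)_{\xi<\tau}$ of disjoint finite subsets of $[0,1]$ such that:*

(a) *each set $N_\xi=\bigcup_{\zeta<\xi}B_\zeta$, $\xi<\tau$, is null;*

(b) *for each $n$, the set $\bigcup_\xi B_\xi^n$ has outer measure $1$ in $[0,1]^n$.*

*If $\mathrm{non}=\mathfrak c$, one can take $\tau=\mathfrak c$ and $\bigcup_\xi B_\xi=[0,1]$.*

**PROOF.** Suppose first that $\mathrm{non}=\mathfrak c$. List the compact sets of positive measure in all the cubes $[0,1]^n$ as $(H_\xi)_{\xi<\mathfrak c}$, and the points of $[0,1]$ as $(x_\xi)_{\xi<\mathfrak c}$. At stage $\xi$ the set $N_\xi$ has fewer than $\mathfrak c$ points, so it is null. Choose a point of $H_\xi$ with no coordinate in $N_\xi$. Let $B_\xi$ consist of its coordinates, together with $x_\xi$ if $x_\xi\notin N_\xi$.

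Suppose now that $\mathrm{non}<\mathfrak c$. A non-null set of cardinal $\mathrm{non}$ generates a subfield $F$ of $\mathbb R$ of the same cardinal. Being invariant under rational translations, $F$ meets every set of positive measure. By Fubini's theorem, so does $F^n$ in $\mathbb R^n$.

Since $F$ has fewer than $\mathfrak c$ elements, we can choose $n\times n$ matrices $A_n$ and vectors $b_n\in\mathbb R^n$, $n\ge1$, whose entries, taken all together, are algebraically independent over $F$. Each $A_n$ is invertible, so $A_nF^n+b_n$ meets every set of positive measure. By independence, any one coordinate of $A_ny+b_n$, with $y\in F^n$, determines both $n$ and $y$.

Take as the sets $B_\xi$ the sets of coordinates of those points $A_ny+b_n$ that lie in $[0,1]^n$. They are disjoint and satisfy (b). There are at most $\mathrm{non}$ of them, so indexing them by their cardinal gives (a). □

**EXAMPLE 13.** Let $a>0$ and $b\ge0$, and let $Z$ consist of the functions
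$$f_\xi=a1_{B_\xi}-b1_{N_\xi},\qquad\xi<\tau .$$
Each of them vanishes a.e. We have $d(Z)=a$, whereas $\liminf G_n\le a^2/(2a+b)$ a.s.

**PROOF.** Lemma 12(b) gives $G_n^*=a$, so $d(Z)=a$.

Put $c=a^2/(2a+b)$. Let $s$ have distinct terms, write $Q_n=Q_{s|n}$, and suppose that $G_n(s)>c'>c$ for all large $n$. Choose $\xi(n)$ with $Q_nf_{\xi(n)}>c'$. Each $B_\xi$ is finite, so $\limsup_nQ_nf_\xi\le0$ for fixed $\xi$. Hence $\xi(n+1)\ne\xi(n)$ infinitely often.

Since $|Q_{n+1}f_\xi-Q_nf_\xi|\le(a+b)/n$, we obtain an $n$ and indices $\zeta<\xi$ with $Q_nf_\zeta>c$ and $Q_nf_\xi>c$. With $x=Q_n1_{B_\zeta}$, this implies
$$ax>c,\qquad a(1-x)-bx>c .$$
The first inequality says $x>a/(2a+b)$ and the second says $x<a/(2a+b)$, a contradiction. □

This gives equality in Theorem 3. It also proves Theorem 2(c). Indeed $D_n\le\max(G_n,b)$, so for $a=1+\sqrt2$ and $b=1$ we have $\liminf D_n\le1$ a.s., while $(\limsup D_n)^*=1+\sqrt2$. For $a=1$ and $b=0$ we get a class of sets with ratio $2$, as in [10], Example 21.

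In Example 13 a function gains on its own block and loses on earlier blocks. For a class of sets with a small lower limit, we shall see that about half of the gain, or more, comes from a region where essentially no loss is possible. We then pass from one set to the next in two stages, first outside that region and afterwards inside it.

**PROOF OF THEOREM 2(b).** Let $\mathscr C$ be the class of indicator functions. We may assume it closed under complementation. Then $D_n$ is the function $G_n$ of $Z=\{f-Ef;\ f\in\mathscr C\}$. Let $d=d(Z)$, and suppose that $\liminf D_n\le\ell$ a.s. with $\ell<d/2$. Fix $\varepsilon>0$ with $d/2-4\varepsilon>\ell$, and $v\in V(Z)$ with $Ev>d-\varepsilon$.

*Step* 1. We localize as in the proof of [10], Theorem 16(b). There is a function $g$, $0\le g\le1$, in the weak closure of $\mathscr C$ in $L^2(P)$ such that $v\in V(\{f-Ef;\ f\in\mathscr C\cap N\})$ for every weak neighborhood $N$ of $g$.

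Otherwise, by compactness, $\mathscr C$ is a finite union of subclasses, for each of which the outer probability in the definition of $V$ is some $\delta<1$ at some length $n$. At all lengths at least $kn$ it is then at most $\delta^k$. This contradicts $v\in V(Z)$.

Let $\mathscr C'$ consist of the $f\in\mathscr C$ with
$$|Ef-Eg|<\varepsilon,\qquad E(f1_{\{g=0\}})<\varepsilon .$$
Put $v'=v+Eg-\varepsilon$ and $C=\{v'\ge0\}$. If $f\in\mathscr C'$ and $f(x)-Ef>v(x)$, then $f(x)>v'(x)$, so $f(x)=1$ when $x\in C$. It also follows that $v'<1$ a.e., whence $v'\le1_C$ a.e. Thus
$$P(C)>d+Eg-2\varepsilon, \tag{6}$$
and, for every $n$,
$$P^{n*}\{s;\ \exists f\in\mathscr C',\ f(s_i)=1\text{ whenever }s_i\in C\}=1. \tag{7}$$

*Step* 2. In a Hilbert space, every point in the weak closure of a bounded set is the weak limit of a sequence from that set. So there are $h_k\in\mathscr C'$ tending weakly to $g$. For each $r$, the tensor powers $h_k^{\otimes r}$ tend weakly to $g^{\otimes r}$. Hence $g^{\otimes r}$ vanishes a.e. on the set where all the $h_k^{\otimes r}$ vanish.

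Almost surely, then, for each $n$ some $h_k$ equals $1$ at all the points $s_i$, $i\le n$, with $g(s_i)>0$. This gives $\ell\ge P(g>0)-Eg-\varepsilon$. By (6), the set $A=C\cap\{g=0\}$ satisfies
$$P(A)>d-\ell-3\varepsilon>d/2-3\varepsilon. \tag{8}$$

*Step* 3. Let $\Gamma$ be a set of probability one in the product $\sigma$-algebra on which $\liminf D_n\le\ell$ and the strong law holds for $1_A$ and $1_C$. Given $J=\{i;\ s_i\in A\}$, the $s_i$ are independent, with law $P(\cdot\mid A)$ for $i\in J$ and $P(\cdot\mid A^c)$ for $i\notin J$. Fix a set $J$ for which $\Gamma$ has conditional probability one, and work on the corresponding product of copies of $A$ and $A^c$. By absolute continuity, (7) remains true for any finite set of coordinates.

Divide the positive integers into consecutive intervals $I_1,I_2,\dots$ with $(|I_1|+\dots+|I_{q-1}|)/|I_q|\to0$. Regroup them into the finite sets
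$$K_p=(I_{2p-1}\setminus J)\cup I_{2p}\cup(I_{2p+1}\cap J),\qquad p\ge1,$$
adding $I_1\cap J$ to $K_1$. We choose the groups $(s_i)_{i\in K_p}$ one after another, subject to two requirements.

The first is that some $f_p\in\mathscr C'$ equals $1$ at every $s_i\in C$ with $i\in K_p$. By (7) this has outer probability one.

For the second, suppose that $f_p$ has been chosen, and let $e_i$ be its mean under the law of the $i$th coordinate. We ask that the next group satisfy
$$\Big|\sum_{i\in K_{p+1},\,i\le n}\big(f_p(s_i)-e_i\big)\Big|\le n^{2/3}\qquad\text{for all }n. \tag{9}$$
By Hoeffding's inequality, (9) fails with probability at most $\sum_{n\ge\min I_{2p+1}}2\exp(-2n^{1/3})$. If the intervals are long enough, these bounds have sum less than $1$. Lemma 9 then provides $s\in\Gamma$ that meets both requirements for all $p$.

*Step* 4. Put $F_p=f_p-Ef_p$. Let $I$ be an initial part of some $I_q$, with last element $n$. We claim that
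$$\sum_{i\in I}F_p(s_i)\ge\sigma|I|-o(n),$$
uniformly in $p$, for the following values of $q$ and $\sigma$:

| $q$ | $2p-1$ | $2p$ | $2p+1$ | $2p+2$ |
|---|---|---|---|---|
| $\sigma$ | $d-P(A)-3\varepsilon$ | $d-3\varepsilon$ | $P(A)-\varepsilon$ | $0$ |

In the first two cases $f_p(s_i)$ is at least $1_{C\setminus A}(s_i)$ and $1_C(s_i)$ respectively, and we use (6) and $s\in\Gamma$. In the third, $f_p(s_i)=1$ for $i\in J$, and (9) controls the other terms. So the sum is $|I|\big(P(A)-E(f_p1_A)\big)+o(n)$, and $E(f_p1_A)<\varepsilon$. The fourth case follows from (9) and the strong law for $1_A$.

By the table and (8), $F_p$ satisfies the claim with $\sigma=d/2-4\varepsilon$ on both $I_{2p}$ and $I_{2p+1}$. The function $(F_p+F_{p+1})/2$ does the same on both $I_{2p+1}$ and $I_{2p+2}$. For $n\in I_{q+1}$, the intervals before $I_q$ contribute only $o(n)$. Hence $\liminf D_n(s)\ge d/2-4\varepsilon>\ell$, contrary to $s\in\Gamma$. □

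## 4. Sharp constants in a Banach space

Let $B$ be the closed unit ball of $X$, and put $Z_\phi=\{x^*\circ\phi;\ \|x^*\|\le1\}$. This class is convex and pointwise compact, and its function $G$ is $\|Q_s\phi\|$.

**PROOF OF THE FIRST PART OF THEOREM 5.** By the Hahn–Banach theorem, $L(s,t)$ is the distance from $0$ to the segment $[Q_s\phi,Q_t\phi]$. Suppose that $\liminf\|S_n\|/n\le\varepsilon$ a.s. Let $c>\varepsilon$ and $R<d(Z_\phi)/c$.

Using Theorem 10, choose blocks $s^1,s^2,\dots$ in turn so that $\|Q_{s^j}\phi\|\ge Rc$, $\{t;\ L(s^j,t)\le c\}\in\mathscr U$, and $L(s^i,s^j)\le c$ for $i<j$. Each choice is made in a finite intersection of members of $\mathscr U$. The vectors $Q_{s^j}\phi/c$ show that $R\le\kappa(X)$. Hence $d(Z_\phi)\le\kappa(X)c$. Since $\kappa(X)$ is finite by Proposition 6, whose proof below is independent of this one, we may let $c$ decrease to $\varepsilon$. □

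If a segment meets $B$, it still does so when its endpoints are multiplied by numbers in $(0,1]$. So in Definition 4 we may require $\|y_j\|=R$.

Fix a partition of $[0,1]$ into sets $\Omega_1,\Omega_2,\dots$ of outer measure $1$. By Fubini's theorem, every finite product of these sets has outer measure $1$.

**EXAMPLE 14.** Let $B$ hide the sequence $(y_j)$, with $\|y_j\|=R>1$, and let $\delta>0$. List as $(C_j)$ the finite unions of rational subintervals of $[0,1]$ that have measure less than $\delta$. Put
$$\Phi(\omega)=\{0\}\cup\{y_j;\ \omega\in C_j\}.$$
Then $\|\Phi(s_1)+\dots+\Phi(s_n)\|=nR$ for all $s$ and $n$. Yet for almost every $s$, every choice of $x_i\in\Phi(s_i)$ satisfies
$$\liminf\|x_1+\dots+x_n\|/n\le1+R\delta .$$

**PROOF.** The first assertion holds because every finite set lies in some $C_j$.

Let $H_j$ be the convex hull of $B\cup\{y_j\}$. We use an observation from [2], Lemma 4.1: for $i\ne j$, every segment from $H_i$ to $H_j$ meets $B$. Otherwise some functional of norm one exceeds $1$ at both endpoints. It then exceeds $1$ at $y_i$ and $y_j$, hence on $[y_i,y_j]$, which is impossible. It follows that any union of sets $H_j$ is convex.

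Assume that the strong law holds at $s$ for each $1_{C_j}$. Put $z_n=(x_1+\dots+x_n)/n$, and suppose that $\liminf\|z_n\|>1$. Each $z_n$ lies in some $H_j$. Since $\|z_{n+1}-z_n\|\to0$, the segment $[z_n,z_{n+1}]$ eventually misses $B$. So $z_n$ eventually stays in one $H_j$.

Write $z_n=\theta_ny_j+z_n'$, where $\theta_n$ is the frequency of $y_j$ among $x_1,\dots,x_n$. By convexity, $z_n'\in H_k$ for some $k\ne j$. Hence the segment $[z_n,z_n']$, of length $R\theta_n$, meets $B$, and $\|z_n\|\le1+R\theta_n$. Finally, $\limsup\theta_n\le P(C_j)<\delta$. □

**END OF THE PROOF OF THEOREM 5.** In Example 14, let $\phi=y_j$ on $\Omega_j\cap C_j$ for each $j$, and $\phi=0$ elsewhere. The sets $C_j^n$ cover $[0,1]^n$, so $\bigcup_j(\Omega_j\cap C_j)^n$ has outer measure $1$. Thus $d(Z_\phi)=R$, while $\liminf\|S_n\|/n\le1+R\delta$ a.s. Let $\delta\to0$ and $R\to\kappa(X)$. If $\kappa(X)=1$, a nonzero constant map suffices. □

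**PROOF OF THEOREM 8.** By Castaing's representation [6], a random nonempty closed set is the closure of a sequence of random elements. Since only laws matter, we may take $\Phi_i$ to be the closure of $\{\phi_j(s_i);\ j\ge1\}$, where the $\phi_j:[0,1]\to X$ are Borel and $\sup_j\|\phi_j\|\in\mathscr L^1$.

Let $\phi=\phi_j$ on $\Omega_j$. Each product $\Omega_{j(1)}\times\dots\times\Omega_{j(n)}$ has outer measure $1$, so
$$\|S_n\|^*=\sup_{j(1),\dots,j(n)}\Big\|\sum_{i\le n}\phi_{j(i)}(s_i)\Big\|=\|\Phi_1+\dots+\Phi_n\|\quad\text{a.s.}$$
By Theorem A, the limit $d$ exists and equals $d(Z_\phi)$.

Consider the event that $\liminf\|\sum_{i\le n}\phi_{j(i)}(s_i)\|/n>c$ for some sequence $(j(i))$. It is given by an analytic set of arrays $(\phi_j(s_i))_{i,j}$, so it is measurable. It is unaffected by changing finitely many $s_i$, so its probability is $0$ or $1$. It contains $\{\liminf\|S_n\|/n>c\}$, which is not null by Theorem 5. So its probability is $1$.

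Sharpness follows from Example 14, where the sets $\Phi(\omega)$ are closed because $\|y_i-y_j\|\ge2(R-1)$. If $\kappa(X)=1$, a nonzero singleton suffices. □

**PROOF OF PROPOSITION 6.** A constant sequence shows that $\kappa(X)\ge1$. For the upper bounds, let $B$ hide $(y_j)$, with $\|y_j\|=R>1$. The $y_j$ are $2(R-1)$-separated, which is impossible in finite dimension. We also have:

(10) a functional of norm at most $1$ is greater than $1$ at no more than one $y_j$, and less than $-1$ at no more than one $y_j$.

Choose $x_j^*$ of norm one with $x_j^*(y_j)=R$. By (10), among the six pairs from $\{1,2,3,4\}$ there is one with $x_i^*(y_j)\ge-1$ and $x_j^*(y_i)\ge-1$. Then $(x_i^*+x_j^*)/2$ is at least $(R-1)/2$ at both $y_i$ and $y_j$, so $R\le3$.

Conversely, in the space of convergent sequences the vectors $4e_j-(1,1,\dots)$ have norm $3$, and their midpoints have norm $1$. This space embeds isometrically in $C[0,1]$ and in $\ell_\infty$.

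In $c_0$, take for $x_j^*$ signed coordinate functionals. They are distinct by (10), so $x_j^*(y_1)\to0$. Also $x_1^*(y_j)\ge-1$ for large $j$. With $\theta=R/(2R+1)$, the functional $\theta x_1^*+(1-\theta)x_j^*$ is at least $R^2/(2R+1)-o(1)$ at both $y_1$ and $y_j$. Hence $R\le1+\sqrt2$.

Conversely, let $R=1+\sqrt2$ and $y_j=Re_j-\sum_{k<j}e_k$. For $i<j$, the vector $(1-1/R)y_i+y_j/R$ has $i$th and $j$th coordinates equal to $1$, and all its other coordinates lie in $[-1,0]$.

In $\ell_p$, pass to a subsequence that converges coordinatewise to some $w$. By the gliding hump argument, we may assume that $\|y_j-w-z_j\|\to0$, where the $z_j$ have disjoint supports tending to infinity. Then $R^p=\|w\|^p+\|z_j\|^p+o(1)$. As $i<j$ tend to infinity we have, uniformly in $\theta\in[0,1]$,
$$\|\theta y_i+(1-\theta)y_j\|^p=\|w\|^p+\theta^p\|z_i\|^p+(1-\theta)^p\|z_j\|^p+o(1)\ge2^{1-p}R^p-o(1).$$
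So $R\le2^{1-1/p}$. The vectors $2^{1-1/p}e_j$ attain this bound. □

We turn to Theorem 7. It goes back to Fremlin and Talagrand [4] that, consistently, all bounded scalarly measurable maps on $[0,1]$ are Pettis integrable; see also [9]. The next lemma is a form of their result. We include a proof under the hypothesis we use.

**LEMMA 15.** *Assume that $\mathrm{non}<\mathrm{cov}=\mathfrak c$. Let $Z$ be an order bounded, pointwise compact class of measurable functions on $[0,1]$. Then $f\mapsto Ef$ is continuous on $Z$ for pointwise convergence.*

**PROOF.** An ultrafilter on $Z$ has a pointwise limit $h\in Z$ and a weak limit $g$ in $L^1$. We show that $h=g$ a.e. By symmetry it is enough to prove that $h\ge g-\varepsilon$ a.e. for each $\varepsilon>0$.

Call $F\subset Z$ *large* if it contains a sequence $(f_k)$ tending weakly to $g$. Weakly compact subsets of $L^1[0,1]$ are metrizable, so each member of the ultrafilter is large. For such a sequence, Fatou's lemma gives $\limsup f_k\ge g$ a.e. Therefore, if $F$ is large, then for almost every $x$ so is $F\cap F_x$, where
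$$F_x=\{f\in Z;\ f(x)>g(x)-\varepsilon\}.$$

Take $Y\subset[0,1]$ of outer measure $1$ and cardinal $\mathrm{non}$. The sets $\{f\in Z;\ |f(y)-h(y)|<1/k\}$, for $y\in Y$ and $k\ge1$, are fewer than $\mathfrak c$ in number, and their finite intersections are large.

List the compact subsets of $[0,1]$ of positive measure as $(H_\xi)_{\xi<\mathfrak c}$. Choose $x_\xi\in H_\xi$ by transfinite induction, so that adjoining $F_{x_\xi}$ to the family keeps all finite intersections large. At each stage we must avoid fewer than $\mathfrak c$ null sets. These cannot cover $H_\xi$, since otherwise their rational translates and one more null set would cover the line.

By compactness there is $h'\in Z$ with $h'=h$ on $Y$ and $h'(x_\xi)\ge g(x_\xi)-\varepsilon$ for all $\xi$. Both $Y$ and $\{x_\xi;\ \xi<\mathfrak c\}$ have outer measure $1$, and $h,h',g$ are measurable. So $h=h'\ge g-\varepsilon$ a.e. □

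**EXAMPLE 16.** Assume that $\mathrm{non}=\mathfrak c$. In Example 13 take $a=1+\sqrt2$, $b=1$, $\tau=\mathfrak c$ and $\bigcup B_\xi=[0,1]$. Then the map
$$\phi=(f_\xi)_{\xi<\mathfrak c}:[0,1]\to\ell_\infty(\mathfrak c)$$
is scalarly measurable, and $\|S_n/n-m\|$ equals the discrepancy $D_n$ of that example.

**PROOF.** On $B_\zeta$ the value of $\phi$ is $y_\zeta=ae_\zeta-1_{(\zeta,\mathfrak c)}$. A functional on $\ell_\infty(\mathfrak c)$ is a bounded finitely additive measure $\mu$ on $\mathfrak c$. As $\mathfrak c$ has uncountable cofinality, the nondecreasing function $\zeta\mapsto|\mu|([0,\zeta])$ is constant from some $\gamma$ on.

Let $\mu'$ be the restriction of $\mu$ to $[0,\gamma]$, and let $r=\mu((\gamma,\mathfrak c))$. Then $\mu(y_\zeta)=\mu'(y_\zeta)-r$ for all $\zeta$, and $\mu'(y_\zeta)=0$ for $\zeta>\gamma$. So $\mu\circ\phi=-r$ outside the null set $N_{\gamma+1}$. Thus $\phi$ is scalarly measurable, and
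$$\mu\circ\phi-E(\mu\circ\phi)=\mu'\circ\phi .$$
Since $\|\mu'\|\le\|\mu\|$, we get $\|S_n/n-m\|\le\|S_n/n\|=D_n$. The coordinate functionals give the reverse inequality. □

**PROOF OF THEOREM 7.** The quantity $\|S_n/n-m\|$ is the function $G_n$ of the convex class $Z=\{f-Ef;\ f\in Z_\phi\}$. Suppose that $Z$ is pointwise compact. Then $\bar Z=Z$ consists of centered integrable functions, so (5) holds with $a=b=0$. Hence $(G_n)$ admits the constant $2$.

(a) If $m\in X$, then $Z=Z_{\phi-m}$ is pointwise compact. For sharpness, define $\phi:[0,1]\to c_0(\tau)$ by $\phi=e_\xi$ on $B_\xi$ and $\phi=0$ elsewhere. Each $x^*\circ\phi$ has countable support, so $\phi$ is Pettis integrable with integral $0$. Moreover $\|S_n\|/n$ is the function $G_n$ of Example 13 with $a=1$ and $b=0$.

(b) By (a) and Theorem 2(a), we have $2\le K_0\le1+\sqrt2$. If $\mathrm{non}=\mathfrak c$, Example 16 gives $K_0=1+\sqrt2$. If $\mathrm{non}<\mathrm{cov}=\mathfrak c$, Lemma 15 shows that $Z$ is a continuous image of $Z_\phi$. It is therefore compact, and $K_0=2$. □

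We do not know whether $K_0$ can consistently lie strictly between these two values.
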